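# Numerical computation of closed-loop Nash equilibria of analytic N-person differential games

Claude

*Autonomous unpublished manuscript*

The paper deals with closed-loop (feedback) Nash equilibria of deterministic differential games. Suppose that the data are analytic and that the equilibrium co-states are holomorphic and bounded in a complex neighbourhood of the time interval and the initial state. An algorithm is given which finds these co-states with error $\varepsilon$ from a number of evaluations of the data that is polynomial in $1/\varepsilon$ and independent of the state dimension $n$. The exponent depends on $N$ and on the neighbourhood. For every $N\ge2$ it is optimal up to an absolute constant factor, when the dimension and the size of the coefficients are unrestricted. Analyticity cannot be replaced by bounds on finitely many derivatives: smooth two-person games may then need $2^{n-2}$ evaluations for an accuracy polynomial in $1/n$.

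## 1. Introduction

Let $N\ge2$ players control a state $x(t)\in R^n$ through the equation

$$\dot x=f(x,u_1,\dots,u_N,t),\qquad x(0)=x_0, \tag{1}$$

and let the cost of player $i$ be

$$J_i=\int_0^T L_i(x,u_1,\dots,u_N,t)\,dt+K_i(x(T)). \tag{2}$$

Open-loop strategies are functions of time, and closed-loop strategies are functions $u_i(x,t)$. The latter form a closed-loop Nash equilibrium if, from any initial time and state, no player gains by changing only his own strategy [5, 19].

Tołwiński [20] constructed an algorithm for open-loop equilibria from the forward-backward sweeps of Holt and Mukundan [12]. He pointed out that nothing comparable existed for nonlinear closed-loop games, because their necessary conditions contain the derivatives $\partial u_j/\partial x$. The equations for these contain second derivatives, and so on without end.

This difficulty has remained. Grid methods [7] have a cost exponential in $n$, and the underlying system of partial differential equations may be ill-posed [6]. Iterated linear-quadratic approximation [9] is fast, but its fixed points need not be equilibria. Laine et al. [14] show, in discrete time, that the exact conditions involve derivatives of order equal to the number of stages, and they discard the higher ones. Neural network methods have been analysed for games with noise [11], or with an added viscosity [1]. A single Hamilton–Jacobi equation can often be solved pointwise in high dimension [8], but a system of such equations has in general no characteristic curves. In fixed dimension, the complexity of analytic and of smooth linear systems is studied in [13]. We know of no method for nonlinear deterministic closed-loop games with a proved cost polynomial in $n$ and $1/\varepsilon$.

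In Section 3 we give such a method, for fixed $N$ and under the analyticity hypotheses (H1) and (H2). The horizon and the coupling between the players need not be small. A number $\omega\in(0,1)$, defined by conformal mapping, measures the horizon against the domain of analyticity in time. In Section 4 we prove a matching lower bound, valid also for randomized algorithms. Together they show that, as $\varepsilon\to0$, the least sufficient number $Q(\varepsilon)$ of evaluations satisfies

$$\log Q(\varepsilon)\asymp \log N\cdot\frac{\log(1/\varepsilon)}{\log(1/\omega)}, \tag{3}$$

with absolute constants. Here the worst case is taken over all dimensions and all sizes of the coefficients. We then exhibit smooth, non-analytic two-person games whose open-loop equilibrium is found in $O(\log(1/\varepsilon))$ sweeps, while the closed-loop equilibrium needs exponentially many evaluations.

Several tools are borrowed. The plan of computing logarithmically many Taylor coefficients at exponential cost, and summing them by conformal mapping, is that of Barvinok [4] and Patel and Regts [18] for partition functions. Trees replace grids in [2], and calculation modulo squares of increments is usual in automatic differentiation [10]. The lower bounds use imitation games [15], the Gaussian average-case argument [21], a rank argument in the spirit of [16], and the Hadamard walk [3].

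## 2. Conditions for closed-loop Nash equilibria

We write $|\cdot|$ for the Euclidean norm in $R^n$ or $C^n$. For $p=(p_1,\dots,p_N)$ we put $|p|=\max_i|p_i|$. The time to go is $\tau=T-t$.

**(A) The co-state equations**

Assume that the static game with costs $L_i+p_i\cdot f$ has a Nash point $\hat u(x,p,t)$. Let $H_i(\tau,x,p)$ be the cost of player $i$ at this point, and consider the system

$$\partial_\tau V_i=H_i(\tau,x,\nabla V_1,\dots,\nabla V_N),\qquad V_i(0,x)=K_i(x). \tag{4}$$

Let $V$ be a $C^2$ solution on $[0,T]\times\mathcal D$, where $\mathcal D$ is open, and put $P_i=\nabla V_i$. By the verification theorem [5, 19], the strategies $\hat u(x,P(T-t,x),t)$ form a closed-loop Nash equilibrium among plays whose trajectories remain in $\mathcal D$.

Our task is to compute the co-states $P(T,x_0)$, which give the equilibrium controls at the initial point. Any other time and state can be treated in the same way. One *evaluation* returns either $K$ and $\nabla K$, or $H$ and its first derivatives, at one chosen real point.

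Denote $b_i=\nabla_xH_i$ and $a_{il}=\nabla_{p_l}H_i$. Differentiation of (4), together with the symmetry of the Hessians $DP_l$, gives

$$\partial_\tau P_i=b_i(\tau,x,P)+\sum_{l=1}^N DP_l\;a_{il}(\tau,x,P),\qquad P(0,x)=\nabla K(x). \tag{5}$$

The matrices $DP_l$ carry the troublesome terms $\partial u_j/\partial x$. Note, however, that each equation differentiates in only $N$ directions, whatever the value of $n$. The algorithm rests on this fact.

**(B) Games with prescribed Hamiltonians**

LEMMA 1. *Let $G_1,\dots,G_N$ be any functions of $(\tau,x,p)$. There is a game with linear dynamics, in which each $L_i$ is a strongly convex quadratic function of the controls of player $i$, such that $\hat u$ is unique and $H_i=G_i$ for all $i$.*

Proof. Fix $\theta>0$ and read indices modulo $N$. Player $i$ chooses $u_i=(v_i,w_i)\in R^n\times R^n$. Put $f=\theta\sum_l v_l$ and

$$L_i=\theta\Big(\tfrac12|v_i|^2+\tfrac12|w_i-v_{i-1}|^2-\tfrac12|q_i|^2+q_i\cdot\sum_lq_l\Big)+G_i(T-t,x,q), \tag{6}$$

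where $q_l=-v_l$ for $l\ne i$, and $q_i=-w_{i+1}$. The vector $q$ used in $L_i$ contains no control of player $i$. His best reply in the static game is therefore $v_i=-p_i$, $w_i=v_{i-1}$. Thus the Nash point is unique, $q=p$ there, and substitution gives $L_i+p_i\cdot f=G_i$. ∎

In these games the equilibrium controls are $v_i=-P_i$, so computing the controls and computing the co-states are the same problem.

## 3. Numerical algorithm

Let $\Omega\ne C$ be a simply connected domain in the complex plane, symmetric about the real axis, which contains all points at distance less than 1 from $[0,T]$. Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. Put

$$\psi=\varphi^{-1},\qquad \omega=\varphi(T).$$

By symmetry, $\varphi$ is real and increasing on $[0,T]$. The Schwarz–Pick lemma gives $\varphi'\le1-\varphi^2$ there, so $\omega\le\tanh T$. If $\Omega$ lies in the strip $|\mathrm{Im}\,\tau|<1$, the Schwarz lemma also gives $\omega\ge\tanh(\pi T/4)$.

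The hypotheses involve constants $B,M\ge1$. We write $p^0=\nabla K(x_0)$.

(H1) $H$ extends holomorphically to the complex set $|\tau|<1/2$, $|x-x_0|<1$, $|p-p^0|<1$, and $|a_{il}|,|b_i|\le B$ on this set.

(H2) System (4) has a solution on $[0,T]\times\{x\in R^n:|x-x_0|<1\}$ whose gradient $P$ extends holomorphically to $\Omega\times\{x\in C^n:|x-x_0|<1\}$, with $|P|\le M$.

Other radii are reduced to these by rescaling time, state and costs. The hypotheses thus cover, with suitable constants, every game in which $H$ and $V$ are real analytic, however long the horizon.

For short horizons nothing need be assumed about the solution. The abstract Cauchy–Kovalevskaya theorem [17], applied to (5) on a scale of balls, provides it on a disc whose radius depends only on $N$, $B$ and a bound for $\nabla K$ on the complex unit ball about $x_0$. This remark is not used in the proofs.

For step lengths $\delta_1,\delta_2,\dots$ put $\tau_j=\delta_1+\dots+\delta_j$. Define $Y_0=\nabla K$ and

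$$Y_{j,i}(x)=Y_{j-1,i}(x)+\delta_jb_i+\sum_{l=1}^N\big[Y_{j-1,l}(x+\delta_ja_{il})-Y_{j-1,l}(x)\big], \tag{7}$$

where $a_{il}$ and $b_i$ are taken at $(\tau_{j-1},x,Y_{j-1}(x))$. This is a backward sweep which branches at every step. It is evaluated recursively, without a grid. We shall not use it to cross the horizon, since it may be unstable. Instead we make a few very short steps and extrapolate.

**Algorithm**

Step 1. Given $0<\varepsilon<1$, set

$$k=\Big\lceil\frac{\log\big(2M/((1-\omega)\varepsilon)\big)}{\log(1/\omega)}\Big\rceil,\qquad \rho=\frac1{4MB(k+1)(2N+2)^k}. \tag{8}$$

Step 2. For $j=0,\dots,k$, let $W_j$ be the value at $\lambda=\omega$ of the Taylor polynomial of degree $k$ of $\psi(\lambda)^j$ about $0$. These weights are real, they do not depend on the game, and $W_0=1$.

Step 3. Set $\delta=\varepsilon\rho^{k+1}\big/\big(2k\sum_j|W_j|\big)$.

Step 4. For $j=0,\dots,k$, compute $y_j=Y_j(x_0)$ from (7), with all step lengths equal to $\delta$.

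Step 5. For $j=0,\dots,k$, compute

$$\hat g_j=\frac1{j!\,\delta^j}\sum_{\nu=0}^j(-1)^{j-\nu}\binom j\nu y_\nu .$$

Step 6. Return $\hat P=\sum_jW_j\hat g_j$.

THEOREM 1. *Let (H1) and (H2) hold. Then $|\hat P-P(T,x_0)|\le\varepsilon$. The number of evaluations is at most*

$$(2N)^{k+1}\le4N^2\Big(\frac{2M}{(1-\omega)\varepsilon}\Big)^{\gamma},\qquad \gamma=\frac{\log 2N}{\log(1/\omega)}\le e^{2T}\log2N. \tag{9}$$

*It depends on neither $n$ nor $B$. Apart from computing the weights, the algorithm makes $O(N^2n)$ real arithmetic operations for each evaluation counted in (9).*

The proof uses the fact that the first-order scheme (7) reproduces time derivatives of all orders. Denote $g_j=\partial_\tau^jP(0,x_0)/j!$.

LEMMA 2. *If $0<\delta\le\rho/(2k)$, then $y_0,\dots,y_k$ are well defined and $|\hat g_j-g_j|\le\delta\rho^{-j-1}$ for $0\le j\le k$.*

Proof. Let $\delta_1,\dots,\delta_k$ be independent complex variables with $|\delta_j|<\rho$. Put

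$$r_j=(k+1-j)B\rho,\qquad E_j=2M(k+1)B\rho\,(2N+2)^j.$$

Then $r_0\le1$, $E_j\le E_k=1/2$ and $|\tau_j|<1/2$. We claim that, for $|x-x_0|<r_j$, the function $Y_j$ is holomorphic in $x$ and in the step lengths, and that $|Y_j-p^0|\le E_j$.

For $j=0$ this follows from (H2) and the Schwarz lemma. Suppose it holds for $j-1$. Then (H1) applies to $a_{il}$ and $b_i$ in (7), and the points $x+\delta_ja_{il}$ lie in the ball of radius $r_j+B\rho=r_{j-1}$. Hence

$$|Y_j-p^0|\le E_{j-1}+B\rho+2NE_{j-1}\le E_j,$$

which proves the claim.

Now consider germs of holomorphic functions of $(\delta_1,\dots,\delta_k,x)$ at $(0,\dots,0,x_0)$. Write $\equiv$ for congruence modulo the ideal generated by $\delta_1^2,\dots,\delta_k^2$. We show by induction that

$$Y_j(x)\equiv P(\tau_j,x). \tag{10}$$

For $j=0$ this is an equality. Suppose it holds for $j-1$. The substitution $x\mapsto x+\delta_ja_{il}$ maps the ideal into itself, so

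$$Y_{j-1,l}(x+\delta_ja_{il})-Y_{j-1,l}(x)\equiv P_l(\tau_{j-1},x+\delta_ja_{il})-P_l(\tau_{j-1},x)\equiv\delta_j\,DP_l(\tau_{j-1},x)\,a_{il}.$$

Moreover, $a_{il}$ and $b_i$ are congruent to their values at $(\tau_{j-1},x,P(\tau_{j-1},x))$. By (5),

$$Y_j(x)\equiv P(\tau_{j-1},x)+\delta_j\,\partial_\tau P(\tau_{j-1},x)\equiv P(\tau_j,x).$$

This proves (10).

For $j\ge1$, expand $Y_j(x_0)=\sum_\alpha C_\alpha\,\delta_1^{\alpha_1}\cdots\delta_j^{\alpha_j}$. By (10), $C_{(1,\dots,1)}=j!\,g_j$. By Cauchy's inequality, $|C_\alpha|\le\frac12\rho^{-|\alpha|}$ for $\alpha\ne0$.

A step of length zero changes nothing. So if $\nu$ of the step lengths equal $\delta$ and the others vanish, then $Y_j(x_0)=y_\nu$. It follows that $j!\,\delta^j\hat g_j$ is the mixed difference of $Y_j(x_0)$ over the vertices of $[0,\delta]^j$. This difference is the sum of $C_\alpha\delta^{|\alpha|}$ over those $\alpha$ with all entries positive. Therefore

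$$j!\,|\hat g_j-g_j|\le\tfrac12\rho^{-j}\big[(1-\delta/\rho)^{-j}-1\big]\le j\,\delta\rho^{-j-1}.$$

Finally, $\hat g_0=g_0$. ∎

Proof of Theorem 1. The function $\lambda\mapsto P(\psi(\lambda),x_0)$ is holomorphic and bounded by $M$ in the unit disc, and its value at $\omega$ is $P(T,x_0)$. Since $\psi(0)=0$, its Taylor polynomial of degree $k$ takes the value $\sum_{j\le k}W_jg_j$ at $\omega$. The remainder is at most $M\omega^{k+1}/(1-\omega)\le\varepsilon/2$. By Lemma 2, replacing $g_j$ by $\hat g_j$ adds an error of at most $\delta\rho^{-k-1}\sum|W_j|\le\varepsilon/2$.

Let $Q_j$ be the number of evaluations used for all of $Y_j$ at one point, and $Q_j'$ the number used for one component $Y_{j,i}$. Then $Q_0=Q_0'=1$, and (7) gives

$$Q_j'\le1+Q_{j-1}+NQ'_{j-1},\qquad Q_j\le1+Q_{j-1}+N^2Q'_{j-1}.$$

By induction, $Q_j'\le(2N)^j$ and $Q_j\le N(2N)^j-1$. Summation over $j\le k$ gives the bound $(2N)^{k+1}$. The rest of (9) follows from (8) and from $\log(1/\omega)\ge1-\tanh T\ge e^{-2T}$. The operation count is read off from (7) and Steps 5 and 6. ∎

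The algorithm needs extended precision, but only polynomially many digits. Koebe's theorem gives $|\psi|\le2\psi'(0)$ for $|\lambda|\le1/2$, so

$$\log(1/\delta)=O\big(k^2\log N+k\log(MB\psi'(0))+\log(1/\varepsilon)\big).$$

By Cauchy's estimates, near the points visited, $Y_j$ has Lipschitz constant $1/(B\rho)$, while $a_{il}$ and $b_i$ have Lipschitz constant $4B$ in $p$. Suppose each evaluation and vector operation has an error of norm at most $\eta$. One step of (7) then multiplies the accumulated error by $O(N)$ and adds $O(N\eta/\rho)$. Steps 5 and 6 multiply it by $\delta^{-O(k)}$. Hence $\eta=\delta^{O(k)}$ suffices for a total error $2\varepsilon$.

Note also that the proof uses no property of $H$ other than (H1). Theorem 1 therefore applies equally to feedback Stackelberg equilibria [5], for which $\hat u$ in (4) is the Stackelberg solution of the static game.

## 4. Lower bounds

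A randomized algorithm is said to *have accuracy $\varepsilon$* on a family of games if, for each member, it returns $P(T,x_0)$ with error at most $\varepsilon$ with probability at least $2/3$. It may choose its evaluation points adaptively and compute without limit. In the families below, $x_0=0$, and $f$ and $L_i$ are fixed and known. Only $K$ varies.

LEMMA 3. *Let $\xi$ be a standard Gaussian vector and $\zeta=\langle e,\xi\rangle$, with $|e|=1$. Suppose an algorithm adaptively observes linear functionals of $\xi$, and that in every run the distance from $e$ to their span is at least $1/\sqrt2$. Then there is no set of probability at least $3/4$ such that, for each $\xi$ in it, the algorithm finds $\zeta$ within $1/20$ with probability at least $2/3$.*

Proof. Fix the random choices of the algorithm. By induction on the number of observations, $\xi$ is conditionally a fixed vector plus a standard Gaussian vector in the orthogonal complement of the observed span. Thus $\zeta$ is conditionally Gaussian with variance at least $1/2$. The overall probability of success is then at most $1/(10\sqrt\pi)$, which is less than $\frac34\cdot\frac23$. ∎

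**(A) Analytic games**

A *letter* is a pair $(i\to l)$ of players, and a *word* is a sequence of letters. A word is a *walk* if each letter starts where the preceding one ends. An *interleaving* of several words is an ordering of all their letter occurrences which preserves the order within each word.

LEMMA 4. *There are absolute constants $c>0$ and $k_0$ with the following property. For $N\ge2$ and $k\ge k_0$ there are integers $m\le k'\le k$ and $D$, with $4N^{ck}\le D\le N^k$, and $m$-element sets of words $S_\alpha,S'_\alpha$, $\alpha=1,\dots,D$, such that:*

*(i) each of these sets has total length $k'/2$;*

*(ii) the number of interleavings of the words of $S_\alpha$ and $S'_\beta$ which are walks starting at 1 is zero for $\alpha\ne\beta$, and is a positive integer $c_\alpha$ for $\alpha=\beta$; all these walks end at 1;*

*(iii) the words have, in all, fewer than $N^2k^3$ distinct nonempty suffixes if $N\ge4$, and fewer than $2^k$ if $N\le3$.*

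Proof. First let $N\ge4$. Let $\ell\ge2$ be the least integer with $(N-2)^\ell\ge k^2$, and put $m=\lfloor k/2\ell\rfloor$ and $k'=2\ell m$. For large $k$ we have $2\ell\le k/2$, and hence $k'\ge k/2$.

To each message $(i_1,\dots,i_\ell)\in\{3,\dots,N\}^\ell$ we assign two words, a *writer* and a *reader*:

$$(1\to i_1)(2\to i_2)\cdots(2\to i_\ell),\qquad (i_1\to2)\cdots(i_{\ell-1}\to2)(i_\ell\to1).$$

The index $\alpha$ runs over the sets of $m$ messages. The sets $S_\alpha$ and $S'_\alpha$ consist of the corresponding writers and readers. Then $D\le N^k$ and

$$D\ge\big((N-2)^\ell/m\big)^m\ge(N-2)^{k'/4}\ge N^{k/16}.$$

There are at most $2\ell(N-2)^\ell<N^2k^3$ suffixes.

In a walk from 1, letters of writers and of readers alternate. Before the first return to 1 only one writer can be started, so at most $\ell$ letters of each kind occur. The return is made by the last letter of some reader. This reader must therefore have supplied all the reader letters so far. Its message equals that of the writer, both words are used up, and no other word has been touched. By induction, (ii) holds with $c_\alpha=m!$.

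Now let $N\le3$. Put $j=\lfloor k/24\rfloor$, $k'=24j$, $m=1$ and $D=2^j$. Write $\uparrow$ for $(1\to2)$ and $\downarrow$ for $(2\to1)$. The index $\alpha$ runs over the sequences $(d_1,\dots,d_{2j})$ made of $j$ blocks, each equal to $(2,4)$ or $(4,2)$. The only words of $S_\alpha$ and of $S'_\alpha$ are, respectively,

$$\uparrow^{d_1}\downarrow^{d_1}\cdots\uparrow^{d_{2j}}\downarrow^{d_{2j}},\qquad \downarrow^{d_1}\uparrow^{d_1}\cdots\downarrow^{d_{2j}}\uparrow^{d_{2j}}.$$

Properties (i) and (iii) are clear.

During an interleaving, let $h$ be the excess of $\uparrow$ over $\downarrow$ in the used part of the first word. Let $h'$ be the excess of $\downarrow$ over $\uparrow$ in the used part of the second. Each traces a sequence of tents of heights 2 or 4. The interleaving is a walk from 1 exactly when $h'\le h\le h'+1$ throughout, and such a walk ends at 1. If $\alpha=\beta$, this can be arranged by moving $h$ first on ascents and $h'$ first on descents.

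Conversely, suppose the inequalities hold. Since $h=0$ forces $h'=0$, the path $h'$ completes a whole number of tents during each tent of $h$. It completes at least one, because $h$ reaches 2. It cannot complete two, since $h$ would then be successively $\ge2$, $\le1$ and $\ge2$ within one tent. The heights of the matched tents differ by at most 1, so they are equal. Hence $\alpha=\beta$.

In both cases $D\ge4N^{ck}$ for suitable $c$ and $k_0$. ∎

THEOREM 2. *There are absolute constants $c,C,k_0>0$ such that, for every $N\ge2$, every $\Omega$ as in Section 3 and every integer $k\ge k_0$, the following hold.*

*(a) There is a family of games satisfying (H1) and (H2), with $M=1$ and $B\le(kN)^{Ck}$, on which accuracy $\omega^k/100$ requires more than $N^{ck}$ evaluations.*

*(b) There is such a family with $M=1$ and $B=3N$, on which accuracy $\omega^k(kN)^{-Ck}$ requires more than $N^{ck}$ evaluations.*

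*In both families $n\le N^2k^3$ if $N\ge4$, and $n\le2^k$ if $N\le3$.*

Proof. Take the words of Lemma 4. The state is $x=(y,z)$, where $y$ is a scalar and $z$ has one coordinate $z_\mu$ for each nonempty suffix $\mu$. Let $\mu^+$ denote $\mu$ without its first letter, and put $z_\emptyset=1$. For a polynomial $U=(U_1,\dots,U_N)$ define

$$(AU)_l=\sum_{i=1}^N\ \sum_{\mu\text{ beginning with }(i\to l)}z_{\mu^+}\frac{\partial U_i}{\partial z_\mu}. \tag{11}$$

Let $\Lambda\ge1$. By Lemma 1, with $\theta=1/(2NT)$, there is a game for which (4) reads

$$\partial_\tau V=\Lambda\varphi'(\tau)AV .$$

Words with the same first letter have distinct tails. So each vector field in (11) has norm at most $\sqrt2$ on the unit ball, and its derivative has norm at most 1. Also $|\varphi'|\le4/3$ for $|\tau|<1/2$. Hence (H1) holds with $B=3N\Lambda$, provided $|p^0|\le1$.

Put

$$\Phi_\alpha=c_\alpha^{-1/2}\prod_{\mu\in S_\alpha}z_\mu,\qquad \Phi'_\beta=c_\beta^{-1/2}\prod_{\mu\in S'_\beta}z_\mu .$$

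Let $\xi$ be a $D\times D$ matrix of independent standard Gaussian entries, and let

$$F=\Big(\sum_{\alpha,\beta}\xi_{\alpha\beta}\Phi_\alpha\Phi'_\beta,\ 0,\dots,0\Big).$$

Give $z_\mu$ the weight equal to the length of $\mu$. Then $F$ is homogeneous of weight $k'$, and $A$ lowers the weight by one. By Leibniz's rule, each application of $A$ removes the first letter of one factor and moves the term to the component where that letter ends. So $A^{k'}$ counts the interleavings in Lemma 4(ii), and

$$A^{k'}F=(\operatorname{tr}\xi,0,\dots,0),\qquad A^{k'+1}F=0. \tag{12}$$

Define

$$\zeta=\frac{\operatorname{tr}\xi}{\sqrt D},\qquad R=\frac{\Lambda^{k'}\sqrt D}{k'!},\qquad Z=4R+10D^2e^{4m}\Lambda^{k'-1}.$$

For the terminal costs $K=yF/Z$, system (4) has the solution

$$V(\tau,x)=\frac yZ\sum_{j=0}^{k'}\frac{(\Lambda\varphi(\tau))^j}{j!}A^jF(z). \tag{13}$$

By the inequalities of Chebyshev and Markov, with probability at least $3/4$ we have $|\zeta|\le4$ and $\sum|\xi_{\alpha\beta}|\le10D^2$. These $\xi$ define our family.

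We check (H2). The polynomials $A^jF$ have degree at most $2m$, and each application of $A$ multiplies the sum of the moduli of the coefficients by at most $2m$. Since $|\varphi|<1$, on $\Omega\times\{|x|<1\}$ the terms of (13) with $j<k'$ contribute at most

$$(2m+1)\,10D^2e^{2m}\Lambda^{k'-1}/Z$$

to $|P|$. By (12), the last term contributes at most $4R/Z$. As $2m+1\le e^{2m}$, we obtain $|P|\le1$. This gives (H2) and $|p^0|\le1$. By the choice of $\theta$, the equilibrium trajectory from 0 stays in the unit ball.

The terms with $j<k'$ have positive weight and vanish at $z=0$. Consequently

$$\partial_yV_1(T,0)=\omega^{k'}(R/Z)\,\zeta. \tag{14}$$

An evaluation of $H$ says nothing about $\xi$. An evaluation of $K$ and $\nabla K$ at $(y,z)$ is determined by the vectors $\xi\Phi'(z)$ and $\xi^{\mathsf T}\Phi(z)$, and we reveal both of them.

Suppose there are at most $D/4$ evaluations. Let $\Pi$ be the orthogonal projection onto the complement of the span of all the vectors $\Phi(z),\Phi'(z)$ used. Its rank is at least $D/2$. The matrix $\Pi$ is orthogonal to all observed functionals, so the distance from $I/\sqrt D$ to their span is at least

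$$\frac{\operatorname{tr}\Pi}{\sqrt{D\operatorname{tr}\Pi}}\ge\frac1{\sqrt2}.$$

By Lemma 3 and (14), accuracy $\omega^kR/(20Z)$ requires more than $D/4\ge N^{ck}$ evaluations.

For (a), take $\Lambda=10D^2e^{4m}k'!$, which gives $Z\le5R$. For (b), take $\Lambda=1$, which gives $Z/R\le4+10D^2e^{4m}k'!$. The stated bounds follow from $D\le N^k$ and $m\le k'\le k$. ∎

COROLLARY. *Let $Q(\varepsilon)$ be the least number of evaluations which suffices for accuracy $\varepsilon$ on the games satisfying (H1) and (H2) with $M=1$, for all $n$ and $B$, these being known to the algorithm. Then (3) holds for $\varepsilon\le\varepsilon_0(\omega)$.*

Proof. The upper bound is Theorem 1. For the lower bound, apply Theorem 2(a) with $k=\lfloor\log(1/(100\varepsilon))/\log(1/\omega)\rfloor$. ∎

In particular, if $\Omega$ is the set of points at distance less than 1 from $[0,T]$, then the best exponent of $1/\varepsilon$ is $e^{\Theta(T)}\log N$ for large $T$. Part (b) shows that, for fixed $N\ge4$ and bounded coefficients, no algorithm uses a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$.

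**(B) Smooth games**

Below, derivatives are measured by their norms as multilinear forms. The letters $c_r$ and $C_r$ denote positive constants depending only on $r$.

THEOREM 3. *For all integers $r\ge2$ and $n\ge2$ there is a family of two-person games on $[0,1]$, with state in $R^n$, which has the following properties. The dynamics are linear. The running costs are quadratic, and their coefficients, together with the first $r$ time derivatives, are bounded by $C_r$. The terminal costs are of class $C^\infty$.*

*(a) System (4) has exactly one $C^1$ solution. It is of class $C^\infty$, and its derivatives of order at most $r$ are bounded by $1/4$.*

*(b) From every initial state there is exactly one open-loop Nash equilibrium. It can be found with error $\varepsilon$ from $O(\log(1/\varepsilon))$ evaluations.*

*(c) Accuracy $c_rn^{-r^2}$ for the closed-loop co-states $P(1,0)$ requires more than $2^{n-2}$ evaluations, even if each one returns all derivatives of $K$ at the chosen point.*

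Proof. Let $\sigma_0,\dots,\sigma_n$ be alternately the two matrices

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

with $\sigma_n$ equal to the first. Let $e_j^\pm$ be real unit eigenvectors of $\sigma_j$ for the eigenvalues $\pm1$. Every scalar product of $e_j^\pm$ with $e_{j-1}^\pm$ has modulus $2^{-1/2}$.

Fix a smooth function $\Theta$ on $[0,1]$ which equals 0 near 0 and 1 near 1. Put $h=n^{-r-1}$ and $\vartheta_j(\tau)=h\Theta(n\tau-j+1)$. The first $r+1$ derivatives of $\vartheta_j$ are bounded by $C_r$. By Lemma 1, with $\theta=1$, there is a game for which (4) reads

$$\partial_\tau V=\vartheta_j'(\tau)\,\sigma_j\frac{\partial V}{\partial x_j},\qquad \frac{j-1}n\le\tau\le\frac jn,\quad j=1,\dots,n. \tag{15}$$

Its running costs are quadratic and do not contain $x$.

On the $j$-th interval, the component of $V$ along $e_j^\pm$ solves a transport equation. It is obtained from its value at $\tau=(j-1)/n$ by replacing $x_j$ with $x_j\pm\vartheta_j(\tau)$. Thus the $C^1$ solution is unique, and it is smooth if $K$ is.

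Let $\chi(x)=x_1\chi_0(|x|^2)$, where $\chi_0$ is a fixed smooth function equal to 1 near 0 and to 0 on $[1/9,\infty)$. The derivatives of $\chi$ are bounded independently of $n$. With independent standard Gaussian variables $\xi_s$, set

$$K(x)=\beta\sum_{s\in\{\pm1\}^n}\xi_s\,\chi(x/h-s)\,e_0^+ .$$

Put $\xi_s=0$ for all other $s\in\mathbb Z^n$, and complete shorter sign vectors with zeros. Induction on $j$ gives, for $j\ge1$,

$$V(j/n,x)=\beta\sum_{z\in\mathbb Z^n}v_{j,z}\,\chi(x/h-z),\qquad v_{j,z}=2^{-j/2}\sum_{s\in\{\pm1\}^j}\pm\,\xi_{z+s}\,e_j^{s_j}, \tag{16}$$

where the signs do not depend on $\xi$. The first formula also holds for $j=0$, with $v_{0,z}=\xi_ze_0^+$.

For each $j$, at most $3^n$ of the vectors $v_{j,z}$ are nonzero. Their coordinates are centred Gaussian variables of variance at most 1. All these coordinates are at most $3\sqrt n$ in modulus, except with probability $4(n+1)3^ne^{-9n/2}<1/4$. This event defines the family.

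The terms of the sum over $z$ in (16) have disjoint supports. Hence the derivatives of $V(j/n,\cdot)$ of order at most $r$ are bounded by $C_r\beta\sqrt n\,h^{-r}$. By the transport formula and the chain rule, the same holds for $V$ as a function of $(\tau,x)$, with a larger constant. Taking $\beta=c_rh^r/\sqrt n$ proves (a).

In particular, $\|D^2K_i\|\le1/4$. So, against open-loop controls of the opponent, the cost of each player is strictly convex in his own controls. The open-loop equilibria are therefore exactly the solutions of

$$v_i\equiv-\nabla K_i(x(1)),\qquad w_i=v_{i-1}.$$

They correspond to the fixed points of $z\mapsto x_0-\nabla K_1(z)-\nabla K_2(z)$. This map is a contraction with ratio $1/2$, and one iteration, which is one forward-backward sweep, costs one evaluation. This proves (b).

Finally, (16) gives

$$\frac{\partial V_1}{\partial x_1}(1,0)=\frac{\beta}{h\sqrt2}\,\zeta,\qquad \zeta=2^{-(n-1)/2}\sum_{s:\,s_n=1}\pm\,\xi_s .$$

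An evaluation reveals at most one $\xi_s$. After $2^{n-2}$ evaluations, at least half of the terms of $\zeta$ are unseen, so Lemma 3 applies. Since $\beta/h=c_rn^{1/2-r^2}$, we obtain (c). ∎

System (15) is symmetric hyperbolic and conserves $\int|V|^2dx$. The difficulty in Theorem 3 is therefore distinct from the ill-posedness found in [6].

## 5. Conclusion

The derivatives $\partial u_j/\partial x$ do not prevent the computation of closed-loop equilibria in high dimension. Under (H1) and (H2), the number of evaluations is governed by the number of players and by the domain of analyticity in time, and (3) gives its order. For games that are merely smooth, the closed-loop problem can be exponentially harder than the open-loop one, already for two players.

Some questions are left open. When $B$ is held fixed, our upper and lower exponents differ by a factor $\log\log(1/\varepsilon)$. For two or three players, the hard analytic games have dimension exponential in $k$, and we do not know whether this is necessary. Finally, the lower bounds concern the approximation of the equilibrium controls. They do not exclude cheaper constructions of strategies which are only approximately best replies to each other.

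## References

1. Adams T., Cullen A. C., Alpcan T.: Physics-informed learning for multiplayer differential games. arXiv:2611.33644 (2026).
2. Alla A., Falcone M., Saluzzi L.: An efficient DP algorithm on a tree-structure for finite horizon optimal control problems. *SIAM J. Sci. Comput.* **41**, 4 (2019).
3. Ambainis A., Bach E., Nayak A., Vishwanath A., Watrous J.: One-dimensional quantum walks. Proc. 33rd ACM Symp. on Theory of Computing, 2001.
4. Barvinok A.: Combinatorics and complexity of partition functions. Cham 2016.
5. Başar T., Olsder G. J.: Dynamic noncooperative game theory. 2nd ed., Philadelphia 1999.
6. Bressan A., Shen W.: Semi-cooperative strategies for differential games. *Int. J. Game Theory* **32**, 4 (2004).
7. Cacace S., Cristiani E., Falcone M.: Numerical approximation of Nash equilibria for a class of non-cooperative differential games. *Game Theory and Applications* **16** (2013).
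8. Darbon J., Osher S.: Algorithms for overcoming the curse of dimensionality for certain Hamilton–Jacobi equations arising in control theory and elsewhere. *Res. Math. Sci.* **3** (2016).
9. Fridovich-Keil D., Ratner E., Peters L., Dragan A. D., Tomlin C. J.: Efficient iterative linear-quadratic approximations for nonlinear multi-player general-sum differential games. Proc. IEEE Int. Conf. on Robotics and Automation, 2020.
10. Griewank A., Walther A.: Evaluating derivatives. 2nd ed., Philadelphia 2008.
11. Han J., Hu R., Long J.: Convergence of deep fictitious play for stochastic differential games. arXiv:2008.05519 (2020).
12. Holt D., Mukundan R.: A Nash algorithm for a class of non-zero-sum differential games. *Int. J. Syst. Sci.* **2**, 4 (1972).
13. Koswara I., Pogudin G., Selivanova S., Ziegler M.: Bit-complexity of classical solutions of linear evolutionary systems of partial differential equations. *J. Complexity* **76** (2023).
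14. Laine F., Fridovich-Keil D., Chiu C.-Y., Tomlin C.: The computation of approximate generalized feedback Nash equilibria. *SIAM J. Optim.* **33**, 1 (2023).
15. McLennan A., Tourky R.: Imitation games and computation. *Games Econ. Behav.* **70**, 1 (2010).
16. Nisan N., Wigderson A.: Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* **6**, 3 (1997).
17. Nishida T.: A note on a theorem of Nirenberg. *J. Differential Geom.* **12**, 4 (1977).
18. Patel V., Regts G.: Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.* **46**, 6 (2017).
19. Starr A. W., Ho Y. C.: Nonzero-sum differential games. *J. Optim. Theory Appl.* **3**, 3 (1969).
20. Tołwiński B.: Numerical solution of N-person non-zero-sum differential games. *Control and Cybernetics* **7**, 1 (1978).
21. Traub J. F., Wasilkowski G. W., Woźniakowski H.: Information-based complexity. Boston 1988.
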